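# On the number of variables selected by SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ observations and a generic design, LASSO selects at most $n$ predictors. For the Sorted L-One Penalized Estimator (SLOPE) this bound applies only to the number of distinct nonzero magnitudes, so the selected model can be much larger. We determine how large it is when the tuning sequence consists of the Benjamini–Hochberg thresholds at level $q$, the design has iid Gaussian entries, and $p/n\to\infty$ with $\log p$ at most a small power of $n$. Let $\ell=\log(p/n)/\log(1/q)$. The largest model that SLOPE can return, over all responses, convex losses and multiples of the penalty, has asymptotically $n\ell^2\log\log(p/n)$ variables. In the linear model the solution path stops well short of this size. With penalty multiplier $\gamma$, SLOPE selects $n\ell\{(1-\gamma/\tau)_++o_P(1)\}$ variables, uniformly in $\gamma>0$, where $\tau$ is an explicit effective noise level. Neither result assumes exact sparsity or a minimal signal strength.

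## 1 Introduction

Consider variable selection in the regression model
$$Y=Xb^0+\sigma\xi,\qquad \xi\sim N(0,I_n),\tag{1.1}$$
where the $n\times p$ matrix $X$ has many more columns than rows. A basic property of LASSO is that it saturates. For a design in general position it selects at most $n$ predictors, whatever the response and the tuning parameter (Tibshirani, 2013).

SLOPE (Bogdan et al., 2015) is defined by
$$\hat b(\gamma)=\arg\min_b\Big\{\tfrac12\|Y-Xb\|^2+\gamma J(b)\Big\},\qquad J(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},\tag{1.2}$$
where $|b|_{(1)}\ge\dots\ge|b|_{(p)}$. We use the standard weights, the thresholds of Benjamini and Hochberg (1995):
$$\lambda_i=\Phi^{-1}\Big(1-\frac{qi}{2p}\Big),\qquad q\in(0,1)\text{ fixed}.\tag{1.3}$$
For generic $X$, SLOPE has at most $n$ distinct nonzero magnitudes (Kremer et al., 2022; Schneider and Tardivel, 2022). Many coefficients can share one magnitude, so this does not bound the number $R$ of selected variables.

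Kos and Bogdan (2020) characterized the event $\{R=r\}$ for any differentiable convex loss, and expressed the false discovery rate (FDR) as a sum over $r=1,\dots,p$. Under a Gaussian design they proved that the FDR tends to zero if $\gamma=(1+\delta)\sigma$ with $\delta>0$, and $b^0$ has $k=o(\sqrt{n/\log p})$ nonzero entries, all large. Their proof truncates the sum using a bound on $R$ due to Su and Candès (2016). That bound needs both $k\log p=o(n)$ and a sufficiently large penalty.

When $p/n$ converges to a constant, the asymptotics of SLOPE are described by Bu et al. (2021) and Hu and Lu (2022). In that regime Bu et al. (2023) show that suitable weights can give arbitrarily high power, beyond the limit faced by LASSO. These results do not cover $p/n\to\infty$.

This leaves a simple question. Which terms of the Kos–Bogdan sum can occur at all? In other words, does SLOPE saturate when $p\gg n$, and at what size? We show that it does, and that there are two different saturation levels. One concerns the worst response, and the other a response generated by (1.1). We find both with their exact constants.

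## 2 Asymptotic Size of the SLOPE Support

### 2.1 Number of discoveries and capacity

Throughout, the entries of $X$ are iid $N(0,1/n)$ and
$$p/n\to\infty,\qquad (\log p)^{13}/n\to0.\tag{2.1}$$
Almost surely, (1.2) has a unique solution for all $Y$ and all $\gamma>0$ (Schneider and Tardivel, 2022). Let $R(\gamma)=\|\hat b(\gamma)\|_0$.

The *capacity* $R_{\max}=R_{\max}(X)$ is the largest number of nonzero entries of a minimizer of
$$\mathcal L(Xb)+\gamma J(b),\tag{2.2}$$
over all convex $\mathcal L:\mathbb R^n\to\mathbb R$ and all $\gamma>0$. This includes the least squares, square-root, logistic and quantile losses, with any response and any data-driven $\gamma$. Put
$$L=\log(p/n),\qquad a=\log(1/q),\qquad \ell=L/a.$$

### 2.2 Asymptotic capacity and the solution path

**Theorem 2.1.** *Under (2.1),*
$$\frac{R_{\max}}{n\ell^2\log L}\to1\quad\text{in probability}.$$
*For every $\gamma>0$, the capacity is attained by (1.2) with a suitable $Y$.*

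For the model (1.1), with $b^0$ deterministic and $\xi$ independent of $X$, define the effective noise level $\tau\ge\sigma$ by
$$\tau^2=\sigma^2+\frac1n\sum_{j=1}^p\min\{(b_j^0)^2,\;2L\tau^2\}.\tag{2.3}$$
Dividing by $\tau^2$ shows that the solution exists and is unique.

**Theorem 2.2.** *Assume (1.1) and (2.1), and suppose that $\tau/\sigma$ is bounded. Then*
$$\sup_{\gamma>0}\left|\frac{R(\gamma)}{n\ell}-\Big(1-\frac\gamma\tau\Big)_+\right|\to0\quad\text{in probability}.$$
*In particular, the largest model on the path has $(1+o_P(1))\,n\log(p/n)/\log(1/q)$ variables.*

Section 3 derives both theorems from lemmas that are proved in the Appendix.

**Remark 2.3 (The assumption on the signal).** The ratio $\tau/\sigma$ is bounded whenever $\|b^0\|^2=O(n\sigma^2)$, even if all coefficients are nonzero. It remains bounded if up to $(1-\varepsilon)n/(2L)$ coefficients are then made arbitrarily large.

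**Remark 2.4 (How FDR control breaks down).** If $b^0=0$ and the noise level is underestimated, so that $\gamma=(1-\delta)\sigma$ with fixed $\delta\in(0,1)$, then SLOPE makes about $\delta n\ell\gg n$ false discoveries.

The same happens with known $\sigma$ when there are too many signals. Suppose that $b^0$ has $k$ nonzero entries, all much larger than $\sigma\sqrt L$, and that $2kL/n\to\kappa\in(0,1)$. For $\gamma=(1+\delta)\sigma$,
$$R(\gamma)/(n\ell)\to\big(1-(1+\delta)\sqrt{1-\kappa}\,\big)_+.$$
When the limit is positive, as it always is for $\delta=0$, the number of false discoveries is of order $k\log^2(p/n)$.

**Remark 2.5 (Power).** If $k/(n\ell^2\log L)\to\infty$, then the power of SLOPE with weights (1.3) tends to zero. This holds for every signal strength, convex loss and choice of $\gamma$.

## 3 Roadmap of the Proofs

We write
$$G=\sqrt nX,\qquad m=n\ell,\qquad m^*=n\ell^2\log L,\qquad\zeta=\sqrt{2L},$$
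and $g\sim N(0,I_p)$. The number $\varepsilon\in(0,1/4)$ is fixed and arbitrary. Positive constants $c,C$ may depend on $q$, $\varepsilon$ and the bound on $\tau/\sigma$. All statements are for large $n$, and "whp" means with probability tending to one.

### 3.1 Support of SLOPE under a general convex loss

Define
$$S_s(v)=\sum_{i\le s}|v|_{(i)},\qquad \Lambda_s=\sum_{i\le s}\lambda_i,\qquad A_s(v)=S_s(v)/\Lambda_s.$$
The norm dual to $J$ is $\|v\|_*=\max_sA_s(v)$. Let $\mathcal C$ be its unit ball. Since $\Lambda_s\asymp s\lambda_s\asymp s\sqrt{\log(ep/s)}$, the norm $A_s$ satisfies
$$A_s(v)\le C\|v\|\big/\sqrt{s\log(ep/s)},\tag{3.1}$$
and the right side decreases in $s$.

Recall that $v\in\partial J(b)$ if and only if $v\in\mathcal C$ and $v'b=J(b)$. Write both sides of this equality as integrals over the level sets $I=\{j:|b_j|>t\}$, $t\ge0$. For $v\in\mathcal C$, it is then equivalent to
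$$\sum_{j\in I}v_j\operatorname{sgn}(b_j)=\Lambda_{|I|}\quad\text{for every level set }I.\tag{3.2}$$
In particular, on $I$ the entry $v_j$ has the sign of $b_j$ and $|v_j|\ge\lambda_{|I|}$. Off $I$ we have $|v_j|\le\lambda_{|I|+1}$.

The next statement is a scale-free form of the characterizations in Kos and Bogdan (2020) and Schneider and Tardivel (2022).

**Proposition 3.1.** *Almost surely, $R_{\max}$ is the largest $r$ such that $A_r(G'u)=\|G'u\|_*>0$ for some $u\in\mathbb R^n$. It is attained by (1.2) for every $\gamma$.*

*Proof.* If $b\ne0$ minimizes (2.2), then $\partial J(b)$ contains a vector $G'u$. By (3.2), $A_r(G'u)=1=\|G'u\|_*$ for $r=\|b\|_0$.

Conversely, given $r$ and $u$, rescale $u$ so that $\|X'u\|_*=\gamma$. Let $b$ equal the sign of $X'u$ on its $r$ largest magnitudes, and zero elsewhere. Then $X'u\in\gamma\partial J(b)$, so $b$ solves (1.2) for $Y=Xb+u$. ∎

**Lemma 3.2.** *The following hold whp.*

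*(a) For all unit vectors $u$, $A_n(G'u)\ge1/2$ and $\max_{s\ge n}A_s(G'u)\le1+o(1)$.*

*(b) For every $y\in\mathbb R^p$ there is $w\in\mathbb R^n$ with $\|y-G'w\|_*\le C\|y\|/\sqrt n$.*

Part (b) is a sorted-norm version of the quotient property of Wojtaszczyk (2010).

### 3.2 Proof of Theorem 2.1

The idea is as follows. For a fixed direction $u$, the ratio $A_s(G'u)$ decreases slowly in $s$. Reversing this trend at rank $s$ has probability about $\exp(-s/(2\ell^2))$. For this event the sphere contains about $L^{n/2}$ nearly independent directions. The two quantities balance at $s=m^*$.

**Lemma 3.3.** *For $m^*\le s\le p$,*
$$P\Big(A_{s-1}(g)<\Big(1+\frac{c}{sL^2}\Big)A_s(g)\Big)\le2\exp\Big(-\frac{(1-4\varepsilon)^2s}{2\ell^2}\Big).$$

**Lemma 3.4.** *There is a deterministic set $\mathcal N$ of unit vectors, with $\log|\mathcal N|\le(\frac12+o(1))n\log L$, such that whp every unit vector $u$ has a $u_1\in\mathcal N$ with*
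$$\max_{s\ge m^*}|A_s(G'u)-A_s(G'u_1)|\le CL^{-2}/\log L.$$

**Lemma 3.5.** *Let $r=\lfloor(1-4\varepsilon)m^*\rfloor$. Whp there are a unit vector $u$ and $v\in\mathbb R^p$ such that*
$$\|G'u-v\|\le2\sqrt nL^{-3},\qquad A_r(v)\ge\max_{s\le(1-\varepsilon)r}A_s(v)+cL^{-2}.$$

*Upper bound.* Put $s_0=(1-4\varepsilon)^{-3}m^*$. By Lemma 3.3 and a union bound, whp $A_{s-1}\ge(1+c/(sL^2))A_s$ at every point $G'u_1$, $u_1\in\mathcal N$, for every $s\ge s_0$.

Let $r\ge(1+\varepsilon)s_0$ and $r_1=\lceil r/(1+\varepsilon)\rceil$. Multiply these inequalities over $r_1<s\le r$ and apply Lemma 3.4. For every unit $u$ we obtain
$$A_{r_1}(G'u)\ge(1+cL^{-2})A_r(G'u)-o(L^{-2}).$$
If $r$ maximized $s\mapsto A_s(G'u)$, then $A_r(G'u)\ge1/2$ by Lemma 3.2(a). The display would give $A_{r_1}(G'u)>A_r(G'u)$, a contradiction. Hence $R_{\max}\le(1+\varepsilon)s_0$ whp.

*Lower bound.* Take $r,u,v$ from Lemma 3.5, and apply Lemma 3.2(b) to $y=G'u-v$. Then $\|G'(u-w)-v\|_*\le CL^{-3}$, so each $A_s(G'(u-w))$ is within $CL^{-3}$ of $A_s(v)$. Therefore $G'(u-w)\ne0$, and every maximizer of $s\mapsto A_s(G'(u-w))$ exceeds $(1-\varepsilon)r$. Proposition 3.1 gives $R_{\max}\ge(1-\varepsilon)r$ whp.

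Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 3.3 Proof of Theorem 2.2

We compare the dual problem with a Gaussian sequence model by Gordon's inequality. The method is that of Thrampoulidis, Oymak and Hassibi (2015), which Miolane and Montanari (2021) applied to the LASSO subgradient. To count the nonzero coefficients themselves, we show that the dual constraints of high rank are slack, while those of low rank alone do not determine the optimal value.

By scaling, let $\sigma=1$. Fix a constant $\bar\tau\ge\tau$ and put
$$\Gamma=2\bar\tau,\quad T=4\bar\tau,\quad \Delta=L^{-5},\quad\eta=L^{-6},\quad\rho_\gamma=(1-\gamma/\tau)_+.$$

**The dual problem.** Let $\hat w_\gamma=(Y-X\hat b(\gamma))/(\gamma\sqrt n)$, so that $G'\hat w_\gamma\in\partial J(\hat b(\gamma))$. The function $D_\gamma(w)=Y'w/\sqrt n-\gamma\|w\|^2/2$ satisfies
$$D_\gamma(w)=D_\gamma(\hat w_\gamma)+\tfrac1n\big(\hat b(\gamma)'G'w-J(\hat b(\gamma))\big)-\tfrac\gamma2\|w-\hat w_\gamma\|^2.$$
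Consequently,
$$D_\gamma(w)\le D_\gamma(\hat w_\gamma)\quad\text{whenever }A_s(G'w)\le1\text{ for all }s\le R(\gamma).\tag{3.3}$$

For $K\subset[0,2]\times\mathbb R^p$ put $\Psi_\gamma(K)=\sup\{D_\gamma(w):(\|w\|,G'w)\in K\}$. We use four such sets of pairs $(\beta,v)$:
$$\begin{aligned}
K_0&=\{v\in\mathcal C\}, & K_+&=\{v\in\mathcal C,\ A_s(v)=1\text{ for some }s\ge(\rho_\gamma+\varepsilon)m\},\\
K_1&=\{v\in\mathcal C,\ \beta\ge1-c_0\}, & K_-&=\{A_s(v)\le1\text{ for all }s\le(\rho_\gamma-\varepsilon)m\}.
\end{aligned}$$
The constant $c_0$ is supplied by Lemma 3.7 below.

**The sequence model.** For real $s\in(0,p]$ let
$$z(s)=\Phi^{-1}(1-s/(2p)),\qquad\lambda(s)=z(qs),\qquad\vartheta(s)=z(s)/\lambda(s).$$
The function $\vartheta$ decreases from 1 to 0 (see the Appendix). Put $r(\theta)=\vartheta^{-1}(\theta)$ for $\theta<1$, and $r(\theta)=0$ for $\theta\ge1$. Given $t$ and $\theta$, define
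$$\mu=b^0/t,\qquad y=g+\mu,\qquad\pi=\operatorname{Proj}_{\theta\mathcal C}(y),\qquad\tilde b=y-\pi,\qquad d=g-\pi.$$
Then $\pi\in\theta\,\partial J(\tilde b)$, so $\tilde b$ is SLOPE for the identity design.

**Lemma 3.6.** *Whp, uniformly in $t\in[1,T]$ and $\theta\in[\vartheta(2m),T]$, the following hold with $r=r(\theta)$.*

*(a) $\|\tilde b\|_0=r+o(m)$.*

*(b) $A_s(\pi)\le\theta(1-cL^{-2})$ for $s\ge r+\varepsilon m$, and $\sum_{i>s}|\tilde b|_{(i)}\ge cn/\zeta$ for $0\le s\le r-\varepsilon m$.*

*(c) $g'd/n=r/m+o(1)$ and $\|d\|^2=\sum_j\min\{\mu_j^2,2L\theta^2\}+o(n)$.*

**The auxiliary problem.** For $\beta>0$ let
$$F(\beta,v,t)=\frac{v'b^0}{n}-\frac{\gamma\beta^2}{2}+\frac\beta2\Big(t+\frac1t\Big)-\frac{t\|v-\beta g\|^2}{2\beta n}.$$
This function is concave in $(\beta,v)$ and convex in $t$. It therefore has a saddle point $(\beta_*,v_*,t_*)$ on $[1/T,1/\vartheta(2m)]\times\mathcal C\times[1,T]$. Denote its value by $F_*$.

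Call $(\beta,v)$ *regular* if $\beta>0$ and $1-\|g-v/\beta\|^2/n\ge1/(2T^2)$. At regular points put
$$\underline F(\beta,v)=\min_{t>0}F(\beta,v,t)=\frac{v'b^0}{n}-\frac{\gamma\beta^2}2+\beta\sqrt{1-\|g-v/\beta\|^2/n}.$$

**Lemma 3.7.** *For some $c_0>0$, whp the following hold for all $\gamma\in[0,\Gamma]$.*

*(a) $F(\cdot,\cdot,t_*)\le F_*$ on $K_0$. Moreover, $F(\cdot,\cdot,t_*)\le F_*-\Delta$ on $K_+$, and also on $K_1$ if $\gamma=\Gamma$.*

*(b) $K_0$ contains a regular point with $\underline F=F_*$. If $\rho_\gamma\ge2\varepsilon$, then $K_-$ contains a regular point with $\underline F\ge F_*+\Delta$.*

**Lemma 3.8.** *Fix $\gamma\in[0,\Gamma]$, $M\in\mathbb R$, and one of the four sets $K$. Each conclusion below holds with probability at least $1-Ce^{-c\eta^2n}$.*

*(a) If, with probability at least $2/5$, some $t\in[1,T]$ satisfies $F(\cdot,\cdot,t)\le M$ on $K$, then $\Psi_\gamma(K)\le M+C\eta$.*

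*(b) If $K\in\{K_0,K_-\}$ and, with probability at least $2/5$, $K$ contains a regular point with $\underline F\ge M$, then $\Psi_\gamma(K)\ge M-C\eta$.*

**Conclusion of the proof.** Fix $\gamma\in[0,\Gamma]$ and let $M_*$ be a median of $F_*$. By Lemma 3.7 we can apply Lemma 3.8 at the levels $M_*$ and $M_*\pm\Delta$. Since $\eta=o(\Delta)$, with probability at least $1-Ce^{-c\eta^2n}$,
$$\begin{aligned}
\Psi_\gamma(K_+)&\le\Psi_\gamma(K_0)-\Delta/2,\\
\Psi_\gamma(K_-)&\ge\Psi_\gamma(K_0)+\Delta/2&&\text{if }\rho_\gamma\ge2\varepsilon,\\
\Psi_\gamma(K_1)&\le\Psi_\gamma(K_0)-\Delta/2&&\text{if }\gamma=\Gamma.
\end{aligned}\tag{3.4}$$
By (2.1), whp (3.4) holds at all $O(L^6)$ points of a grid in $[0,\Gamma]$ that has mesh at most $\eta$ and contains $\Gamma$. For fixed $K$, the value $\Psi_\gamma(K)$ is 2-Lipschitz in $\gamma$. So the first two inequalities hold for every $\gamma\in(0,\Gamma]$, with the sets of the nearest grid point and with $\Delta/4$ in place of $\Delta/2$.

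Lemma 3.2(a) gives $\|\hat w_\gamma\|\le2$, and hence $D_\gamma(\hat w_\gamma)=\Psi_\gamma(K_0)$ by (3.3). If $R(\gamma)>0$, the constraint of rank $R(\gamma)$ is tight by (3.2). The first inequality therefore gives $R(\gamma)\le(\rho_\gamma+\varepsilon+\eta)m$. The second inequality and (3.3) give $R(\gamma)\ge(\rho_\gamma-2\varepsilon-\eta)m$. This bound is trivial when the second inequality does not apply.

Finally, let $\gamma>\Gamma$. The vector $\hat w_\gamma$ maximizes $D_\gamma$ over the fixed set $\{G'w\in\mathcal C\}$, so its norm is nonincreasing in $\gamma$. The third inequality gives $\|\hat w_\gamma\|\le\|\hat w_\Gamma\|<1-c_0$. By Lemma 3.2(a), no constraint of rank $s\ge n$ is tight. Thus $R(\gamma)<n=o(m)$. ∎

## 4 Discussion

Under a Gaussian design, the LASSO bound $n$ has two counterparts for SLOPE: $n\ell$ along the path of a linear model, and $n\ell^2\log L$ for the worst response. In particular, whp no model with more than $(1+\varepsilon)n\ell^2\log L$ variables is accessible. For every loss of the form (2.2), the FDR sum of Kos and Bogdan can therefore be truncated there with error $o(1)$.

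The factor $\ell$ has an informal explanation. After rescaling, the gaps between the weights (1.3) agree with the typical gaps between Gaussian order statistics up to a relative error $1/\ell$. The penalty thus cancels almost all differences between the null statistics, and they enter the model in large clusters.

The errors in both theorems decay slowly, and we make no claim about their numerical accuracy for moderate $p/n$. The exponent 13 in (2.1) has not been optimized. Correlated designs and levels $q$ tending to 0 or 1 remain open.

## 5 Appendix

### Gaussian preliminaries

Let $H=\phi/(1-\Phi)$. We use the standard facts that $H$ increases, that $H(t)-t$ is positive and decreases, and that
$$H(t)=t+t^{-1}+O(t^{-3}),\qquad H'(t)=1-t^{-2}+O(t^{-4}).$$
For $x>0$ put
$$Q(x)=\Phi^{-1}(1-e^{-x}/2),\qquad\omega=Q'/Q,\qquad h=H(Q)/Q-1.$$
Then $Q'=1/H(Q)$ is bounded, $\omega$ and $h$ are positive and decreasing, and $-h'/h\ge\omega$. As $x\to\infty$,
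$$Q(x)\sim\sqrt{2x},\qquad\omega(x)\sim h(x)\sim\frac1{2x},\qquad\omega'(x)\sim h'(x)\sim-\frac1{2x^2}.\tag{5.1}$$

With $x=\log(p/s)$ we have $z(s)=Q(x)$, $\lambda(s)=Q(x+a)$ and $\vartheta(s)=\exp(-\int_x^{x+a}\omega)$. Hence $\vartheta$ decreases from 1 to 0. For $s\asymp m$ we have $\vartheta(s)\to1$ and $-s\vartheta'(s)\sim a/(2L^2)$. Also,
$$Z(s):=\int_0^sz=sz(s)(1+h(x)),\qquad\Lambda(s):=\int_0^s\lambda=s\lambda(s)(1+h(x+a)).\tag{5.2}$$
These integrals exceed the corresponding sums by a quantity between 0 and $C\sqrt{\log p}$.

The $i$th largest of $p$ iid standard exponentials has mean $\sum_{j=i}^pj^{-1}$ and variance $\sum_{j=i}^pj^{-2}$. Its mean squared distance from $\log(p/i)$ is thus at most $3/i$. The function $Q$ is Lipschitz and maps the exponential law to that of $|g_1|$, so
$$\mathbb E\sum_{i=1}^p\big(|g|_{(i)}-z(i)\big)^2\le C\log p.\tag{5.3}$$
By the Cauchy–Schwarz inequality, (3.1) and $z(i)\le\lambda_i$,
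$$|\mathbb ES_s(g)-Z(s)|\le C\sqrt{s\log p},\qquad\mathbb E\|g\|_*\le C.\tag{5.4}$$

We use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. We also use two inequalities of Gordon (1988). Let $\mathsf G,\mathsf g,\mathsf h$ be an independent standard Gaussian matrix and vectors of matching dimensions. For a closed set $U$ of unit vectors,
$$\mathbb E\min_{b\in U}\|\mathsf Gb\|\ge\mathbb E\|\mathsf h\|-\mathbb E\max_{b\in U}\mathsf g'b.\tag{5.5}$$
For compact index sets and continuous families $u_i,b_j,\psi_{ij}$,
$$P\Big(\min_i\max_j\,[u_i'\mathsf Gb_j+\psi_{ij}]\le0\Big)\le2P\Big(\min_i\max_j\,\big[\|u_i\|\mathsf g'b_j+\|b_j\|\mathsf h'u_i+\psi_{ij}\big]\le0\Big).\tag{5.6}$$
The form with the factor 2 is as in Thrampoulidis et al. (2015).

### Proof of Lemma 3.2

(a) For $s\ge n$, the norm $A_s$ is $C/\sqrt{nL}$-Lipschitz by (3.1). By (5.2) and (5.4), $\mathbb EA_s(g)\le1+o(1)$ uniformly in $s\ge n$, and $\mathbb EA_n(g)\to1$. Take an $L^{-1}$-net of the sphere with at most $(3L)^n$ points. By concentration, whp every $A_s(G'u)$, with $u$ in the net and $s\ge n$, is within $C\sqrt{(\log L)/L}$ of its mean. Each map $u\mapsto A_s(G'u)$ is a seminorm, so both bounds extend to the sphere with error $O(1/L)$.

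(b) Apply (5.5) to the unit vectors with $J(b)\le c\sqrt n$. For small $c$, (5.4) bounds the last term of (5.5) by $\sqrt n/4$. By concentration, whp $\|Gb\|\ge\sqrt n/2$ on this set. Hence
$$\sqrt n\|b\|\le C(\|Gb\|+J(b))\quad\text{for all }b.$$
This inequality between support functions says that $\sqrt n\,\mathbb B^p\subset C(G'\mathbb B^n+\mathcal C)$, where $\mathbb B$ denotes the Euclidean unit ball. ∎

### Proof of Lemma 3.3

Let $x=\log(p/s)\in[0,L]$. The number of $|g_j|$ above $Q(x+\varepsilon a)$ is binomial with mean $sq^\varepsilon$. So $t:=|g|_{(s)}\le Q(x+\varepsilon a)$, except with probability $e^{-cs}$.

Given $t$, the excesses over $t$ of the $s-1$ larger magnitudes, taken in random order, are iid with mean $H(t)-t$. Their survival function is log-concave, so it crosses that of the exponential law with the same mean once, from above. The excesses are therefore dominated by this exponential law in the convex order (see Barlow and Proschan, 1975). An excess $e_i$, divided by its mean, thus satisfies
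$$\mathbb E\exp(-\kappa e_i)\le(1+\kappa)^{-1}\le\exp(-\kappa+\kappa^2/2),\qquad\kappa>0.$$
Take $\kappa=(1-3\varepsilon)/\ell$. By Chernoff's bound, outside a further event of probability $e^{-(s-1)\kappa^2/2}$,
$$\frac{S_s(g)}{s|g|_{(s)}}\ge1+(1-1/s)(1-\kappa)\,h(x+\varepsilon a).$$

By (5.1) and $-h'/h\ge\omega$, we have $-h'/h\ge(1-o(1))/L$ throughout $(0,L+a]$. Hence
$$h(x+\varepsilon a)\ge\big(1+(1-\varepsilon-o(1))/\ell\big)h(x+a).$$
Using $h(x+a)\ge c/L$ and (5.2), we get
$$\frac{S_s(g)}{s|g|_{(s)}}\ge1+\Big(1+\frac\varepsilon\ell\Big)h(x+a)\ge(1+cL^{-2})\frac{\Lambda_s}{s\lambda_s}.$$
The lemma follows, because $\lambda_s/\Lambda_s\ge c/s$ and
$$\frac{A_{s-1}(g)}{A_s(g)}=\frac{1-|g|_{(s)}/S_s(g)}{1-\lambda_s/\Lambda_s}.\qquad∎$$

### Proof of Lemma 3.4

Let $\alpha=L^{-1/2}/\log L$, and let $\mathcal N$ be an $\alpha$-net with at most $(3/\alpha)^n$ points. For $s\ge m^*$, (3.1) shows that $A_s$ is Lipschitz with constant $\kappa=C(nL^3\log L)^{-1/2}$.

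We use an observation of Schechtman (2006). For unit vectors $u_1,u_2$, the vectors $G'(u_1+u_2)$ and $G'(u_1-u_2)$ are independent. Given the first, $A_s(G'u_1)-A_s(G'u_2)$ is an odd $\kappa$-Lipschitz function of the second. Therefore
$$P\big(|A_s(G'u_1)-A_s(G'u_2)|>t\kappa\|u_1-u_2\|\big)\le2e^{-t^2/2}.$$

Let $u_2$ range over an $L^{-3}$-net with at most $(3L^3)^n$ points, and let $u_1$ be its nearest point in $\mathcal N$. Take $t=C\sqrt{n\log L}$ and a union bound over $u_2$ and $s$. Whp all these differences are at most $C\alpha L^{-3/2}=CL^{-2}/\log L$. By Lemma 3.2(a), passing from an arbitrary unit $u$ to the nearest $u_2$ costs at most $2L^{-3}$. ∎

### Proof of Lemma 3.5

*Step 1: a target vector.* Let $x_0=\log(p/r)\sim L$, $z_0=Q(x_0)$ and $a_1=(1+\varepsilon)a$. Define $\kappa$ by $\sqrt{1+\kappa}=Q(x_0+a_1)/z_0$. By (5.1), $\kappa\sim(1+\varepsilon)/\ell$. Put
$$\tilde Q(x)=\begin{cases}Q(x),&x\le x_0,\\ Q(x+a_1)/\sqrt{1+\kappa},&x\ge x_0,\end{cases}\qquad v_i^\circ=\tilde Q(\log(p/i)).$$
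For $i\le r$ and $x=\log(p/i)$,
$$v_i^\circ/\lambda_i=(1+\kappa)^{-1/2}\exp\int_{x+a}^{x+a_1}\omega,$$
which increases with $i$. The quantity $A_s(v^\circ)$ is the average of these ratios over $i\le s$, with weights $\lambda_i$.

By (5.1), the ratios with $(1-\varepsilon/2)r\le i\le r$ exceed all those with $i\le(1-\varepsilon)r$ by $cL^{-2}$. They carry at least a constant fraction of the weight $\Lambda_r$. So $v^\circ$ satisfies the second inequality of the lemma. So does every element of the set $\mathcal T$ of its signed permutations.

*Step 2: a change of measure.* Let $\nu$ be the law of $\pm\tilde Q(E)$, with $E$ standard exponential and an independent fair sign. Its density $f$ with respect to $N(0,1)$ equals 1 on $[-z_0,z_0]$. Outside this interval,
$$f(t)=e^{-\kappa V(t)}/\mathbb E_0e^{-\kappa V},\qquad V(t)=(t^2-z_0^2)/2,$$
where $\mathbb E_0$ refers to the normal law conditioned on $|t|>z_0$.

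Under that law, $V$ has density proportional to $e^{-v}(1+2v/z_0^2)^{-1/2}$. Its cumulant generating function thus converges near zero, with all derivatives, to that of a standard exponential. Consequently $0\le f\le2$ and
$$\mathbb E_\nu\log f=(1+o(1))\frac{r\kappa^2}{2p},\qquad\mathbb E_\nu\log^2f=O(r\kappa^2/p).\tag{5.7}$$

Let $\alpha=L^{-1/2}\log L$. Let $\mathcal P$ be a maximal set of unit vectors whose distinct elements satisfy $\|u_1\pm u_2\|\ge\alpha$. Then $\mathcal P\cup-\mathcal P$ is an $\alpha$-net, so a volume bound gives $\log|\mathcal P|\ge(\frac12-o(1))n\log L$. On the other hand, $r\kappa^2/2\le(1-\varepsilon)\frac n2\log L$. Put $f_p(v)=\prod_jf(v_j)$ and
$$\mathcal A=\{v:\ f_p(v)\le|\mathcal P|,\ \operatorname{dist}(v,\mathcal T)\le\sqrt nL^{-3}\}.$$
Then $\nu^{\otimes p}(\mathcal A)\to1$. For the first condition, use (5.7) and Chebyshev's inequality. For the second, use Markov's inequality and (5.3), whose proof applies to the increasing Lipschitz function $\tilde Q$.

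*Step 3: the second moment.* Let
$$\Sigma=|\mathcal P|^{-1}\sum_{u\in\mathcal P}f_p(G'u)\mathbf 1\{G'u\in\mathcal A\}.$$
Then $\mathbb E\Sigma\ge1/2$, and the diagonal terms contribute at most 1 to $\mathbb E\Sigma^2$.

For distinct $u_1,u_2\in\mathcal P$, let $U_1,U_2$ be their inner products with one column of $G$. Both $U_1+U_2$ and $U_1-U_2$ have variance at most $4-\alpha^2$. If $|U_1|,|U_2|>z_0$, one of these two variables exceeds $2z_0$ in magnitude. Since $(1-\Phi(t))e^{t^2/2}$ decreases,
$$\mathbb E(f(U_1)-1)(f(U_2)-1)\le P(|U_1|,|U_2|>z_0)\le\frac{2r}pe^{-z_0^2\alpha^2/8}.$$
The columns are independent and $z_0^2\alpha^2\sim2\log^2L$. Hence
$$\mathbb E\Sigma^2\le1+\exp\big(2re^{-z_0^2\alpha^2/8}\big)\le2\exp(nL^{-7}),$$
and $P(\Sigma>0)\ge\frac18\exp(-nL^{-7})$.

*Step 4: concentration.* We amplify this probability in the manner of Frieze (1990). The function $\Xi(G)=\min_{\|u\|=1}\operatorname{dist}(G'u,\mathcal T)$ is 1-Lipschitz, and $\Xi\le\sqrt nL^{-3}$ when $\Sigma>0$. Its lower tail bound forces
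$$\mathbb E\Xi\le\sqrt nL^{-3}+\sqrt{2(nL^{-7}+\log8)}.$$
Since $\sqrt nL^{-3}\to\infty$, the upper tail bound gives $\Xi\le2\sqrt nL^{-3}$ whp. ∎

### Proof of Lemma 3.6

Let $N=\{j:|b_j^0|\le L^{1/4}\}$ and let $B$ be its complement. A subscript $N$ or $B$ means that the other coordinates are set to zero. By (2.3), $\|b_N^0\|^2\le Cn$ and $|B|\le Cn/\sqrt L$.

We measure errors on the scale $\chi(s)=L^{-2}\Lambda(s\vee m)$. Note that $\chi(m)\asymp n/\zeta$ and $\chi(s)\ge cL^{-2}(s\vee m)$. In particular $\sqrt{s\log p}=o(\chi(s))$, uniformly in $s$.

*Step 1: a deterministic profile.* Let $W=Z-\theta\Lambda$, so that $W'=\lambda(\vartheta-\theta)$. This function is concave and increasing on $[0,r]$, and decreasing afterwards. The estimate of $\vartheta'$ gives $|\vartheta(s)-\theta|\ge cL^{-2}$ for $|s-r|\ge\varepsilon m/2$. Integrating,
$$W(r)-W(s)\ge c\chi(s)\quad\text{for }|s-r|\ge\varepsilon m.\tag{5.8}$$
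For $r>0$, (5.2) gives $W(r)=rz(r)(h(x)-h(x+a))$ with $x=\log(p/r)$. Therefore
$$W(r)=(r/m+o(1))\,n/\zeta.\tag{5.9}$$
This follows from (5.1) for $r\asymp m$. It extends to $r=o(m)$ because $\max W$ is nonnegative and monotone in $\theta$.

*Step 2: small signals do not affect the partial sums.* We claim that whp, uniformly in $s$ and $t$,
$$S_s(y_N)=Z(s)+o(\chi(s)).\tag{5.10}$$
For $s\le nL^6$, use $S_s(v)\le sz+\sum_j(|v_j|-z)_+$ with $z=z(s)\ge(1-o(1))\zeta$. The even function $u\mapsto\mathbb E(|g_1+u|-z)_+$ has second derivative $\phi(z-u)+\phi(z+u)$. Hence
$$\mathbb ES_s(g_N\pm b_N^0)\le Z(s)+\|b_N^0\|^2\phi(z-L^{1/4})=Z(s)+o(\chi(s)).$$
For $s>nL^6$, the same conclusion follows from $S_s(b_N^0)\le C\sqrt{sn}\le CsL^{-3}$. In the other direction, exchangeability and (5.4) give
$$\mathbb ES_s(g_N)\ge(|N|/p)\,\mathbb ES_s(g)=Z(s)-o(\chi(s)).$$

Whp the three variables $S_s(g_N\pm b^0_N)$ and $S_s(g_N)$ are within $C\sqrt{s\log p}$ of their means for all $s$. Convexity extends the upper bound to $g_N+ub_N^0$ for all $|u|\le1$. The lower bound then follows from
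$$S_s(g_N+ub_N^0)\ge2S_s(g_N)-S_s(g_N-ub_N^0).$$

*Step 3: large signals barely shift the ranks.* For $j\le|B|$ and $s+j\le p$,
$$\Lambda_s+\Lambda_j-\Lambda_{s+j}=\sum_{i\le j}(\lambda_i-\lambda_{s+i})=o(\chi(s)).\tag{5.11}$$
For $s\le nL^6$, the $i$th term is at most $C\zeta^{-1}\log(2nL^6/i)$, so the sum is $O(n\log L/L)$. For larger $s$, the sum is at most $\Lambda_{|B|}=O(n)$.

*Step 4: proof of (a) and (b).* By (3.2), the vectors $\tilde b$ and $\pi$ have compatible signs and similarly ordered magnitudes. Thus $S_s(\tilde b_N)=S_s(y_N)-S_s(\pi_N)$. We always have $S_s(\pi_N)\le\theta\Lambda_s$. If a level set of $|\tilde b|$ has $s$ elements in $N$ and $j$ in $B$, then also $S_s(\pi_N)\ge\theta(\Lambda_{s+j}-\Lambda_j)$. By (5.10) and (5.11),
$$\begin{aligned}S_s(\tilde b_N)&\ge W(s)-o(\chi(s))&&\text{for all }s,\\ S_s(\tilde b_N)&\le W(s)+o(\chi(s))&&\text{if }s\text{ is the size of a level set of }|\tilde b_N|.\end{aligned}\tag{5.12}$$
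Use the first line at $s=\lfloor r\rfloor$ and the second at $s=\|\tilde b_N\|_0$. Since (5.8) holds for every $\varepsilon$, we obtain
$$\|\tilde b_N\|_0=r+o(m),\qquad\|\tilde b_N\|_1=W(r)+o(n/\zeta).\tag{5.13}$$
As $|B|=o(m)$, this proves (a).

Let $s\ge r+\varepsilon m$, and suppose that $s_1$ of the $s$ largest magnitudes of $\pi$ lie in $N$. Then $s_1\ge s-|B|\ge r+\varepsilon m/2\ge\|\tilde b_N\|_0$, and
$$S_s(\pi)\le S_{s_1}(y_N)-\|\tilde b_N\|_1+\theta\Lambda_{s-s_1}=\theta\Lambda_s+W(s_1)-W(r)+o(\chi(s)).$$
Now (5.8) gives the first part of (b).

The function $s\mapsto S_s(\tilde b_N)$ is linear between consecutive level-set sizes, and $W(s\wedge r)$ is a concave majorant of $W$. So (5.12) gives $S_s(\tilde b_N)\le W(s\wedge r)+o(n/\zeta)$ for every $s$. For $s\le r-\varepsilon m$, (5.8) and (5.13) yield
$$\sum_{i>s}|\tilde b|_{(i)}\ge\|\tilde b_N\|_1-S_s(\tilde b_N)\ge cn/\zeta.$$

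*Step 5: proof of (c).* We have
$$p\,\mathbb E\big[g_1^2\mathbf 1\{|g_1|>\zeta+1\}\big]\le Cn\zeta e^{-\zeta}=o(n).\tag{5.14}$$
So whp $\sum_jg_j^2\mathbf 1\{|g_j|>\zeta+1\}=o(n)$. Also, whp $\|g_B\|^2=o(n)$ and $g'b_N^0=o(n)$.

On the support of $\tilde b$ we have $|\pi_j|\ge\theta\lambda(3m)=(1-o(1))\theta\zeta$, and $\theta\ge1-o(1)$. Splitting the coordinates according to whether $|g_j|\le\zeta+1$, and using $|\tilde b_j|\le|y_j|$, we get
$$(1-o(1))\zeta\|\tilde b_N\|_1\le\pi_N'\tilde b_N\le y_N'\tilde b_N\le(\zeta+1+L^{1/4})\|\tilde b_N\|_1+o(n).$$
By (5.9) and (5.13), both middle terms equal $nr/m+o(n)$. Their difference is $\|\tilde b_N\|^2$, which is therefore $o(n)$. Since $d_N=\tilde b_N-\mu_N$,
$$\|d_N\|^2=\|\mu_N\|^2+o(n),\qquad g'd_N=y_N'\tilde b_N-\mu_N'\tilde b_N-g'\mu_N=nr/m+o(n).$$

It remains to treat $B$. For every $j$,
$$\min\{|y_j|,\theta\lambda(3m)\}\le|\pi_j|\le\min\{|y_j|,\theta(\zeta+1)\}+(|\pi_j|-\theta(\zeta+1))_+.$$
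The vector $|\pi|$ is weakly majorized by $\theta\lambda$. So the squares of the last terms sum to at most
$$\theta^2\sum_i(\lambda_i-\zeta-1)_+^2\le\theta^2\,\frac pq\,\mathbb E(|g_1|-\zeta-1)_+^2=o(n),$$
by (5.14). Since $\|g_B\|^2=o(n)$, it follows that
$$\|d_B\|^2=\sum_{j\in B}\min\{\mu_j^2,\theta^2\zeta^2\}+o(n).$$
The sum is $O(n)$ by (2.3), so $g'd_B=o(n)$. Adding the contributions of $N$ and $B$ proves (c). ∎

### Proof of Lemma 3.7

We work on the event of Lemma 3.6, applied with $\varepsilon/4$, $t=t_*$ and $\theta=1/\beta_*$. Put $\rho=r(\theta)/m$. Maximization in $v$ gives $v_*=\beta_*\pi$. At the saddle point,
$$\partial_tF=\frac{\beta_*}2\Big(1-t_*^{-2}-\frac{\|d\|^2}n\Big),\qquad\partial_\beta F=-\gamma\beta_*+t_*\Big(1-\frac{g'd}n\Big)-\frac{t_*}{\beta_*}\partial_tF.$$

*Step 1: locating the saddle point.* Minimality in $t$ and the first formula show that $\partial_tF\le0$, with equality unless $t_*=T$. If $\beta_*=1/T$, then $\rho=0$ and $\partial_\beta F\ge1/2-o(1)$, which contradicts maximality. Thus $\beta_*>1/T$.

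Let $\psi(t)=t^{-2}+n^{-1}\sum_j\min\{(b_j^0/t)^2,2L\}$. This function is decreasing, $\psi(\tau)=1$, and $|\psi(t)-1|\ge|t^{-2}-\tau^{-2}|$.

Consider any sequence of values of $\gamma$ and of realizations of $g$ in our event. Pass to a subsequence along which $\beta_*$ converges. The limit is at most 1, because $\vartheta(2m)\to1$.

- Suppose that $\beta_*\to1$. Lemma 3.6(c) gives $\partial_tF=(1-\psi(t_*))/2+o(1)$. This excludes $t_*=T$, so $\partial_tF=0$ and $t_*=\tau+o(1)$. Then $\partial_\beta F=-\gamma+\tau(1-\rho)+o(1)$. This would be negative at the upper endpoint for $\beta_*$, where $\rho=2$. So $\beta_*$ is interior, $\partial_\beta F=0$, and $\rho=1-\gamma/\tau+o(1)$. Since $\rho\ge0$, this case cannot occur for $\gamma=\Gamma$.

- Suppose that $\lim\beta_*<1$. Then $\rho=0$ and $\partial_\beta F=0$, so $t_*\le\gamma+o(1)<T$. Hence $\partial_tF=0$. As $\theta>1$, this gives $\psi(t_*)\le1+o(1)$. Therefore $\gamma\ge t_*-o(1)\ge\tau-o(1)$.

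It follows that, uniformly in $\gamma$, both derivatives vanish and $\rho=\rho_\gamma+o(1)$. It also follows that $\beta_*\le1-2c_0$ at $\gamma=\Gamma$, for some $c_0>0$.

*Step 2: proof of (a).* Since $\partial_\beta F=0$, we have the exact expansion
$$F(\beta,v,t_*)=F_*+\frac{t_*}n\tilde b'(v-v_*)-\frac\gamma2(\beta-\beta_*)^2-\frac{t_*}{2\beta n}\|v-\beta\pi\|^2.$$
For $v\in\mathcal C$ the linear term is nonpositive, because $v_*\in\partial J(\tilde b)$. This proves the bound on $K_0$.

Suppose that $(\beta,v)\in K_0$ and $F(\beta,v,t_*)>F_*-\Delta$. Then $\gamma(\beta-\beta_*)^2\le2\Delta$, which excludes $K_1$ when $\gamma=\Gamma$. Also $\|v-\beta\pi\|^2\le4n\Delta$, so by (3.1),
$$|A_s(v)-\beta A_s(\pi)|\le C\sqrt\Delta\quad\text{for }s\ge n.$$
We claim that $\beta/\beta_*\le1+C\sqrt\Delta$. This is immediate if $\gamma\ge1/2$. Otherwise $\rho_\gamma\ge1/2$, so $s=\|\tilde b\|_0\ge n$. For this $s$ we have $A_s(\pi)=1/\beta_*$ and $A_s(v)\le1$, and the claim follows from the last display.

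For $s\ge(\rho_\gamma+\varepsilon)m$, Lemma 3.6(b) now gives
$$A_s(v)\le1-cL^{-2}+C\sqrt\Delta<1.$$
Thus $(\beta,v)\notin K_+$.

*Step 3: proof of (b).* Since $1-\|d\|^2/n=t_*^{-2}$, the point $(\beta_*,v_*)$ is regular and $\underline F=F_*$ there.

Suppose that $\rho_\gamma\ge2\varepsilon$, and put $r_-=\lfloor(\rho_\gamma-\varepsilon)m\rfloor$. Let $\tilde v$ equal $v_*$ off the support of $\tilde b$. On the coordinate carrying the $i$th largest nonzero magnitude of $\tilde b$, give $\tilde v$ the sign of $\tilde b$ and the magnitude $\lambda_{\min(i,r_-)}$.

The $r_-$ largest magnitudes of $\tilde v$ are $\lambda_1,\dots,\lambda_{r_-}$, so $(\beta_*,\tilde v)\in K_-$. By weak majorization,
$$\|\tilde v-v_*\|^2\le C\sum_{i\le3m}\lambda_i^2+Cm\lambda_{r_-}^2\le CnL^2.$$
For $i\ge r_-+\varepsilon m/2$ we have $\lambda_{r_-}-\lambda_i\ge c/\zeta$. By Lemma 3.6(b),
$$\tilde b'(\tilde v-v_*)=\sum_{i>r_-}|\tilde b|_{(i)}(\lambda_{r_-}-\lambda_i)\ge cn/L.$$

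Take $v=v_*+L^{-7/2}(\tilde v-v_*)$. The segment from $(\beta_*,v_*)$ to $(\beta_*,v)$ consists of regular points of $K_-$. The gradient of $\underline F(\beta_*,\cdot)$ at $v_*$ is $t_*\tilde b/n$, and its Hessian has norm $O(1/n)$ at regular points. Hence
$$\underline F(\beta_*,v)\ge F_*+cL^{-9/2}-CL^{-5}\ge F_*+\Delta.\qquad∎$$

### Proof of Lemma 3.8

Let $\bar G=(\xi,G)$. Let $\bar g=(g_0,g)\sim N(0,I_{p+1})$ and $\mathsf h\sim N(0,I_n)$ be independent. For a closed set $\mathcal K\subset\mathbb R^{p+1}$,
$$P(\bar G'u\in\mathcal K\text{ for some unit }u)\le2P(\operatorname{dist}(\bar g,\mathcal K)\le\|\mathsf h\|).\tag{5.15}$$
If $\mathcal K$ is also convex, then
$$P(\bar G'\mathbb B^n\cap\mathcal K=\emptyset)\le2P(\operatorname{dist}(\bar g,\mathcal K)\ge\|\mathsf h\|).\tag{5.16}$$

By truncation it suffices to prove these for compact $\mathcal K$. For (5.15), apply (5.6) to $b'(\bar G'u-v)$, minimized over unit $u$ and $v\in\mathcal K$, and maximized over $\|b\|\le1$. The auxiliary value is $(\operatorname{dist}(\bar g,\mathcal K)-\|\mathsf h\|)_+$. For (5.16), minimize the same expression over unit $b$ and maximize it over $(u,v)\in\mathbb B^n\times\mathcal K$. This value is negative when the two convex sets are disjoint. The auxiliary value is at least $\|\mathsf h\|-\operatorname{dist}(\bar g,\mathcal K)$.

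Both $\operatorname{dist}(\bar g,\mathcal K)$ and $\|\mathsf h\|$ are 1-Lipschitz. So the right side of (5.15) is at most $Ce^{-c\eta^2n}$ if the distance is at least $(1+\eta)\sqrt n$ with probability at least $1/3$. The same bound holds in (5.16) if the distance is at most $(1-\eta)\sqrt n$ with probability at least $1/3$.

Let $\mathcal K(M)$ be the closed set of points $(k_0,k)\in\mathbb R\times\mathbb R^p$ such that, for some $\beta\in[0,2]$,
$$(\beta,\beta k)\in K,\qquad\beta\Big(\frac{k'b^0}n+\frac{k_0}{\sqrt n}\Big)-\frac{\gamma\beta^2}2\ge M.\tag{5.17}$$
Note that $|g_0|\le\eta\sqrt n$ whp. We assume this below.

(a) If $\Psi_\gamma(K)\ge M+C\eta$, then $\bar G'u\in\mathcal K(M+C\eta)$ for some unit $u$. A point within distance $(1+\eta)\sqrt n$ of $\bar g$ satisfies $k_0^2+\|k-g\|^2\le(1+5\eta)n$. For such a point and $t\in[1,T]$,
$$\frac{k_0}{\sqrt n}\le\frac1{2t}+\frac{tk_0^2}{2n}\le\frac12\Big(t+\frac1t\Big)-\frac{t\|k-g\|^2}{2n}+3T\eta.$$
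For $\beta>0$, the objective in (5.17) is therefore at most $F(\beta,\beta k,t)+6T\eta$. The value $\beta=0$ is possible only for $K_0$ and $K_-$. It gives objective 0, and in those cases $M\ge\lim_{\beta\downarrow0}F(\beta,0,t)=0$.

So with probability at least $1/3$ we have $\operatorname{dist}(\bar g,\mathcal K(M+7T\eta))\ge(1+\eta)\sqrt n$, and (5.15) applies.

(b) For $M>0$, the set $\mathcal K(M)$ is the image of a convex set under the perspective map $(\beta,v_0,v)\mapsto(v_0,v)/\beta$, so it is convex. For $M\le0$ it is the whole space.

Given a regular point $(\beta,v)\in K$ with $\underline F\ge M$, set
$$k=v/\beta,\qquad k_0=\sqrt{(1-2\eta)^2n-\|k-g\|^2}.$$
This point lies in $\mathcal K(M-C\eta)$ and is within distance $(1-\eta)\sqrt n$ of $\bar g$. By (5.16), with the stated probability, $\bar G'u\in\mathcal K(M-C\eta)$ for some $\|u\|\le1$. Let $\beta$ be the corresponding value in (5.17), and put $w=\beta u$. Since $\|w\|\le\beta$, we have $(\|w\|,G'w)\in K$ and $D_\gamma(w)\ge M-C\eta$. ∎
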